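# A Short Proof of Universal Approximation by Cascade Correlation for Structures

Claude

*Autonomous unpublished manuscript*

Cascade correlation builds a neural network one neuron at a time. It has a recurrent version (RCC) for sequences, a recursive version (RecCC) for trees, and a contextual recursive version (CRecCC) for rooted directed positional acyclic graphs. Hammer, Micheli, and Sperduti (2005) proved that these models approximate every measurable function in probability, provided, in the case of graphs, that parents and children are numbered compatibly or that certain codes separate the inputs. For trees and graphs, they used multiplicative neurons or small subnetworks that simulate them. We give one short proof for all three models, including structured outputs. The sets whose indicator functions can be approximated form a σ-algebra, and a chain of neurons can test the label at the end of any fixed walk. These tests determine the input. The proof needs no numerical encoding of structures, no compactness argument, and no approximation theorem for feedforward networks. It also shows that ordinary neurons suffice and that the activation function need not be differentiable, continuous, or monotonic.

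## 1 Introduction

Cascade correlation (CC) adds hidden neurons to a network successively and freezes each one after training it (Fahlman & Lebiere, 1990). The scheme has been carried over to sequences (Fahlman, 1991), trees (Sperduti, Majidi, & Starita, 1996), and acyclic graphs (Micheli, Sona, & Sperduti, 2004). Since a neuron never reads a later one, these networks have limited feedback, and there are finite automata that RCC cannot simulate (Giles et al., 1995).

Hammer, Micheli, and Sperduti (2005) showed that this limitation does not affect approximation in probability. Their proof represents a structure by a term, reconstructs the structure from the term, and designs neurons that write the term into the digits of a real number. It then attaches a feedforward interpolator, discretizes the labels, and replaces auxiliary activation functions while following the errors through the unfolded network. Each model receives its own code. For trees and graphs, concatenating the digit strings requires multiplication.

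We know of no later proof for the cascade models. The closest later results concern graph neural networks. One line of work encodes the unfolding tree of a vertex and appeals to feedforward approximation (Scarselli, Gori, Tsoi, Hagenbuchner, & Monfardini, 2009; D'Inverno, Bianchini, Sampoli, & Scarselli, 2024). Another derives the approximation of continuous functions on compact sets from separation of points (Chen, Villar, Chen, & Bruna, 2019; Azizian & Lelarge, 2021). The proof given here uses only elementary measure theory in place of these tools, and it contains just three formulas for neurons.

Several of its ingredients are borrowed. What we call the view of a vertex is a form of the unfolding tree, familiar from anonymous distributed computing (Angluin, 1980; Yamashita & Kameda, 1996). Identifying vertices by their paths to a root is the combinatorial idea of Hammer et al. (2005); see also Egressy et al. (2024). Spending one neuron on each logical gate goes back to McCulloch and Pitts (1943), and spending one on each step along an edge is the usual translation of modal logic into graph networks (Barceló et al., 2020; Kuusisto & Lutz, 2026). Chen et al. (2019) describe expressive power by σ-algebras, and Gonon and Ortega (2020) combine delay lines with a measure-theoretic argument for sequences. Monico (2024) uses extra layers to make a feedforward approximation proof elementary. Our contribution is to combine these ideas into a direct proof of the whole theorem.

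Section 2 fixes the models. Section 3 proves two lemmas common to all of them and applies these to sequences and trees, then to graphs. Section 4 discusses what is gained and what is given up.

## 2 Cascade Models for Structured Inputs

Fix a bound $k$ on fan-in and fan-out and a label dimension $n$. A *rooted directed positional acyclic graph* (DPAG) is a finite acyclic digraph $D$ with a label $l(v)\in\mathbb R^n$ at every vertex and a root from which all vertices can be reached. Each edge carries a *child position* and a *parent position* in $\{1,\dots,k\}$. Edges leaving the same vertex have distinct child positions, and edges entering the same vertex have distinct parent positions. The root is the only vertex without parents. We identify isomorphic DPAGs.¹

A DPAG is *bipositional* (a DBAG) if the two positions agree on every edge. A *tree* is a DBAG in which no vertex has two parents. A *sequence* is a tree with $k=1$, rooted at its last entry.

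We write $vc_i$ for the child of $v$ at position $i$ and $vp_i$ for its parent at position $i$. These are undefined if the position is vacant. The symbols $c_i$ and $p_i$ are called *moves*. The models differ in the set $M$ of moves they may use.

**2.1 Recurrent and Recursive Models.** For RecCC, $M=\{c_1,\dots,c_k\}$, and RCC is the case $k=1$. A network is a finite list of neurons. The state $x_i(v)$ of neuron $i$ at vertex $v$ is its activation function applied to an affine function of

$$
l(v),\qquad x_j(v)\ \ (j<i),\qquad x_j(va)\ \ (j<i,\ a\in M),\qquad x_i(vc_1),\dots,x_i(vc_k). \tag{2.1}
$$

The state of a neuron at an undefined vertex is a default value, which is a parameter of the network. In a *σ-network*, the last $m$ neurons have the identity as activation function, and all others have $\sigma$. The states of the last $m$ neurons form the output $g(D,v)\in\mathbb R^m$, and $g(D)$ denotes the output at the root.

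Throughout, $\sigma:\mathbb R\to\mathbb R$ is any Borel function with two different finite limits at $-\infty$ and $+\infty$. This includes all squashing functions. We may take the limits to be $0$ and $1$: an invertible affine change of $\sigma$ is compensated by changing the hidden default values in the same way and undoing the change wherever a hidden state is read.

**2.2 Contextual Models.** A CRecCC network is defined in the same way, with $M=\{c_1,\dots,c_k,p_1,\dots,p_k\}$. In all three models, the states are well defined by induction on $i$ and, for fixed $i$, on the length of a longest directed path leaving $v$.

¹ We leave out the empty structure. Its output consists of the default values of the output neurons. No neuron constructed below reads these values, so they can be set equal to the target.

## 3 Universal Approximation

A *shape* is a DPAG without labels. There are countably many shapes, and none has a nontrivial automorphism, since every vertex is reached from the root by child moves. Hence the DPAGs form a countable disjoint union of Euclidean spaces, which we equip with its Borel σ-algebra. The same applies to the set $X$ of *pointed DPAGs* $(D,v)$, where $v$ is a vertex of $D$, with one Euclidean space for each pointed shape. Let $P$ be any probability measure on the DPAGs. Measures on sequences, trees, or DBAGs are special cases.

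**Definition 1.** A *walk* is a finite, possibly empty, word $w$ over $M$. We denote by $vw$ the vertex reached from $v$ by performing the moves of $w$ from left to right, if all of them are defined. Put

$$
r_w(D,v)=\begin{cases} l(vw)&\text{if } vw \text{ is defined},\\ \bot&\text{otherwise.}\end{cases}
$$

The *view* of $(D,v)$ is the family of all values $r_w(D,v)$. Let $\mathcal F$ be the σ-algebra on $X$ generated by the maps $r_w$, or equivalently by the Borel sets

$$
T(w,j,q)=\{(D,v)\mid vw\text{ is defined and } l_j(vw)>q\},\qquad 1\le j\le n,\quad q\in\mathbb R .
$$

The proof has three steps:

I. Networks approximate every $\mathcal F$-measurable function.

II. A Borel target that depends only on the view has an $\mathcal F$-measurable extension.

III. The view determines the input.

Only step III depends on the class of structures.

**3.1 Steps Common to All Models.** For $h:X\to\mathbb R$, write $\|h\|_D=\max_v|h(D,v)|$.

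**Lemma 1.** *Assume $h:X\to\mathbb R$ is $\mathcal F$-measurable. Then for every $\eta>0$, some σ-network has an output $g$ with*

$$
P(D\mid \|h-g\|_D>\eta)<\eta. \tag{3.1}
$$

**Proof.** Let $\mathcal N$ consist of the functions $(D,v)\mapsto b_0+\sum_i b_ix_i(v)$, where the $x_i$ are the neurons of any network that uses only the activation $\sigma$. Each such function is Borel and is the output of a σ-network. Two networks can be listed one after the other with zero weights between them, so $\mathcal N$ is a vector space. Appending a neuron shows that $g\in\mathcal N$ implies $\sigma\circ g\in\mathcal N$.

Let $\mathcal A$ consist of the Borel functions $h$ such that, for every $\eta>0$, some $g\in\mathcal N$ satisfies equation 3.1. By the triangle inequality, $\mathcal A$ is a vector space containing $\mathcal N$. It is also closed under pointwise limits of sequences. Indeed, since each $D$ is finite, $h_t\to h$ implies $\|h_t-h\|_D\to0$ for every $D$, and hence in probability.

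Measurable functions are pointwise limits of simple functions. It therefore suffices to show that $\mathcal C=\{A\subset X\mid 1_A\in\mathcal A\}$ is a σ-algebra containing every $T(w,j,q)$.

*$\mathcal C$ is a σ-algebra.* It contains $X$ and is closed under complements, because $1\in\mathcal N$. Let $A,B\in\mathcal C$ and $\eta>0$. Choose $g,g'\in\mathcal N$ such that $\|1_A-g\|_D\le1/8$ and $\|1_B-g'\|_D\le 1/8$ for all $D$ outside a set of probability less than $\eta$. For these $D$, the function $g+g'-3/2$ is at least $1/4$ on $A\cap B$ and at most $-1/4$ elsewhere. Thus

$$
\sigma\bigl(t\,(g+g'-3/2)\bigr)\in\mathcal N
$$

is within $\eta$ of $1_{A\cap B}$ on all these $D$ once $t$ is large. So $\mathcal C$ is closed under finite intersections and, by pointwise limits, under countable ones.

*$\mathcal C$ contains $T(w,j,q)$.* Write $w=a_s\cdots a_1$. Consider the following neurons, with default values $0$:

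$$
y_0(v)=\sigma\bigl(t^2(l_j(v)-q)-t\bigr),\qquad
y_i(v)=\sigma\bigl(t\,(y_{i-1}(va_i)-1/2)\bigr)\quad(1\le i\le s).
$$

Fix $D$ and let $t\to\infty$ through the integers. Then $y_0(v)$ tends to $1$ if $l_j(v)>q$ and to $0$ if $l_j(v)\le q$. Inductively, $y_{i-1}(va_i)$ tends to $1$ if $(D,v)\in T(a_i\cdots a_1,j,q)$ and to $0$ otherwise, including when $va_i$ is undefined. Hence $y_i(v)$ has this same limit. The indicator of $T(w,j,q)$ is therefore the pointwise limit of the functions $y_s\in\mathcal N$. ∎

For step II, call $(D,v)$ *spanning* if every vertex of $D$ equals $vw$ for some walk $w$. This holds whenever $v$ is the root. For CRecCC it holds for every $v$, because a walk may first climb to the root.

**Lemma 2.** *Assume $E\subset X$ is a Borel set of spanning pointed DPAGs. Assume $f:E\to\mathbb R$ is Borel and takes equal values on elements with equal views. Then $f$ extends to an $\mathcal F$-measurable function $h:X\to\mathbb R$.*

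**Proof.** Let $S$ be a pointed shape occurring in $E$. For each vertex $u$ of $S$, fix a walk $w_u$ from the marked vertex to $u$. For $z\in X$, let $\pi_S(z)$ be the pointed DPAG of shape $S$ whose label at $u$ is $r_{w_u}(z)$, with $\bot$ replaced by $0$. The map $\pi_S$ is $\mathcal F$-measurable, and $\pi_S(z)=z$ if $z$ has shape $S$. Since there are countably many walks, the set

$$
E_S=\{z\in X\mid \pi_S(z)\in E\text{ and } r_w(\pi_S(z))=r_w(z)\text{ for all }w\}
$$

belongs to $\mathcal F$.

Put $h=f\circ\pi_S$ on each of the countably many sets $E_S$, and $h=0$ outside their union. This is consistent: if $z\in E_S\cap E_{S'}$, then $\pi_S(z)$ and $\pi_{S'}(z)$ are elements of $E$ with the same view. Thus $h$ is $\mathcal F$-measurable. Every $z\in E$ lies in $E_S$ for its own shape $S$, so $h(z)=f(z)$. ∎

**Theorem 1.** *Fix one of the three models. Assume $E\subset X$ is a Borel set of spanning pointed DPAGs. Assume $f:E\to\mathbb R^m$ is Borel and takes equal values on elements with equal views. Then for all $\delta,\epsilon>0$, some σ-network has an output $g$ with*

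$$
P\bigl(D\mid |f(D,v)-g(D,v)|>\delta\text{ for some $v$ with }(D,v)\in E\bigr)<\epsilon .
$$

**Proof.** Apply lemma 2 and then lemma 1 to each component of $f$, with $\eta=\min(\delta,\epsilon)/m$. List the hidden neurons of the $m$ resulting networks, followed by their $m$ output neurons. ∎

**3.2 Recurrent and Recursive CC.** Here walks consist of child moves, and step III is immediate.

**Theorem 2.** *Assume $P$ is a probability measure on the trees with fan-out at most $k$, and $f$ is a Borel function from these trees to $\mathbb R^m$. Then for all $\delta,\epsilon>0$, some RecCC σ-network has an output $g$ with*

$$
P(D\mid |f(D)-g(D)|>\delta)<\epsilon. \tag{3.2}
$$

*In particular, this holds for sequences and RCC.*

**Proof.** The vertices of a tree correspond bijectively to the walks $w$ that are defined at its root. The vertex corresponding to $w$ has label $r_w$, and its $i$th child corresponds to $wc_i$. So the view at the root determines the tree. Apply theorem 1 to the set $E$ of trees pointed at their roots. ∎

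The same network approximates the causal transduction that assigns to each vertex $v$ the value $f(D_v)$, where $D_v$ is the subtree below $v$. Indeed, $(D,v)$ and $(D_v,v)$ have the same view, so the $\mathcal F$-measurable extension satisfies $h(D,v)=f(D_v)$. Lemma 1 controls the error at all vertices at once.

**3.3 Contextual RecCC.** Walks may now contain parent moves.

*3.3.1 Identification of DBAGs.* In a graph, different walks can end at the same vertex. To detect this, we continue both walks toward the root.

**Lemma 3.** *Assume $(D,v)$ and $(D',v')$ are pointed DBAGs with the same view. Then they are isomorphic.*

**Proof.** In a DBAG, $uc_i=u'$ holds exactly when $u'p_i=u$. Hence every move, and therefore every walk, acts injectively on the vertices at which it is defined.

The same walks are defined at $v$ and at $v'$. Suppose $vw_1=vw_2$, and choose a walk $w_0$ from this vertex to the root of $D$. Both $w_1w_0$ and $w_2w_0$ are defined at $v$, and neither can be extended by a parent move. The same is then true at $v'$. Since only the root has no parent,

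$$
v'w_1w_0=\operatorname{root}(D')=v'w_2w_0 .
$$

Injectivity of $w_0$ gives $v'w_1=v'w_2$. The converse implication follows by symmetry. As both pointed DBAGs are spanning, $vw\mapsto v'w$ is a well-defined bijection of their vertex sets. It sends $v$ to $v'$, preserves labels, and commutes with all moves. ∎

*3.3.2 Approximation on DBAGs.* A target may assign one vector $f(D)$ to the whole structure, or it may assign a new label $f(D,v)$ to every vertex. These are called supersource transductions and input-output (IO) isomorphic transductions, respectively.

**Theorem 3.** *Assume $P$ is a probability measure on the DBAGs with fan-in and fan-out at most $k$. Assume $\delta,\epsilon>0$. Then for every Borel supersource transduction $f$ with values in $\mathbb R^m$, some CRecCC σ-network satisfies equation 3.2. For every Borel IO isomorphic transduction $f$ with labels in $\mathbb R^m$, some CRecCC σ-network satisfies*

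$$
P\bigl(D\mid \max_v|f(D,v)-g(D,v)|>\delta\bigr)<\epsilon .
$$

**Proof.** By lemma 3, theorem 1 applies both to the set of DBAGs pointed at their roots and to the set of all pointed DBAGs. ∎

An ordinary neuron is a special case of a multiplicative neuron and of a bounded feedforward subnetwork. Theorems 2 and 3 therefore contain the universal approximation results of Hammer et al. (2005) for sequences, trees, and DBAGs.

*3.3.3 Further Implications.* For general DPAGs, Hammer et al. state their result through terms $rep_i(v)$. The term $rep_i(v)$ lists $l(v)$, the terms $rep_i(vc_1),\dots,rep_i(vc_k)$ and, if $i>1$, the terms $rep_{i-1}(vp_1),\dots,rep_{i-1}(vp_k)$. Fixed symbols stand for missing children and parents.

**Theorem 4.** *Assume $f$ is a Borel function from the DPAGs to $\mathbb R^m$, and $\delta,\epsilon>0$. Assume that*

$$
\{D\mid \exists D':\ f(D)\ne f(D')\text{ and } rep_i(\operatorname{root}(D))=rep_i(\operatorname{root}(D'))\text{ for all }i\}
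$$

*is contained in a Borel set $B$ with $P(B)<\epsilon$. Then some CRecCC σ-network satisfies equation 3.2.*²

**Proof.** Suppose $(D,v)$ and $(D',v')$ have the same view. Then $l(v)=l(v')$, and the same moves $a$ are defined at $v$ and $v'$. For each of them, $(D,va)$ and $(D',v'a)$ again have the same view, because $r_w(D,va)=r_{aw}(D,v)$. The double induction of section 2.2 gives $rep_i(v)=rep_i(v')$ for all $i$.

Consequently, two DPAGs outside $B$ with the same view at their roots have the same value of $f$. Apply theorem 1 to the DPAGs outside $B$, pointed at their roots, with $\epsilon-P(B)$ in place of $\epsilon$. ∎

The same induction shows that equal views produce equal states in every network, whatever functions its neurons compute from the arguments in equation 2.1. Dependence on the view is thus a limitation of the architecture itself.

For a finite label set, theorems 2 and 3 also hold with $\delta=0$. There are then countably many structures, so finitely many of them carry probability greater than $1-\epsilon$. Restrict $\mathcal N$ to the finite set of corresponding pointed inputs. The proofs above, applied to the uniform distribution on these structures, show that the restrictions form a dense subspace of a finite-dimensional space. They therefore fill the space.

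Finally, Hammer et al. turn any DPAG into a DBAG by renumbering, using $2k-1$ positions when $k>2$, and they conjecture that $k$ positions are enough. The conjecture is an instance of the edge-coloring theorem of König (1916).

**Theorem 5.** *Assume $D$ is a DPAG with fan-in and fan-out at most $k$. Then its positions can be reassigned within $\{1,\dots,k\}$ so that it becomes a DBAG.*

No result above depends on this statement. The appendix gives the classical argument.

² Theorem 10 of Hammer et al. (2005) bounds the probability of this set by $\delta/2$, which must be read as $\epsilon/2$. To see this, give the two indistinguishable DPAGs of their theorem 4 probability $1/2$ each and targets $0$ and $10$. For $\delta=2$ and $\epsilon=1/2$, the printed hypothesis holds trivially and the conclusion fails.

## 4 Discussion

The whole network construction is contained in lemma 1. It only has to perform one test on one label and to form one conjunction. Closure under pointwise limits then takes care of unbounded structure size, unbounded real labels, and discontinuous targets together. No neuron has to hold a code for an entire structure, which is why multiplication disappears. No neuron has to imitate the identity, which is why differentiability disappears. On the combinatorial side, the cancellation in lemma 3 replaces the algorithm that reconstructs a graph from its term.

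Our networks never connect a neuron to its own state at a child. They are free of feedback, like the contextual model of Micheli (2009), and each sees only a bounded neighborhood of a vertex. This is consistent with the negative results of Giles et al. (1995), which concern correctness on inputs of all lengths.

The argument gives no bound on the size of the network. The approximation theorems of Hammer et al. (2005) state none either. Their proof does show, however, that $2(h+1)$ multiplicative neurons can encode all DBAGs of height at most $h$ over a finite alphabet, and our proof has no counterpart to this intermediate result.

## Appendix

**A.1 Proof of Theorem 5.** Split each vertex $u$ into $u^+$ and $u^-$, and replace each edge $(u,v)$ by an undirected edge $u^+v^-$. This gives a bipartite graph of maximum degree at most $k$. We color its edges one at a time with $1,\dots,k$, keeping the colors at each vertex distinct.

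Let $u^+v^-$ be the next edge. Some color $i$ is free at $u^+$, and some color $j$ is free at $v^-$. If $i$ is also free at $v^-$, use it. Otherwise, follow the maximal path from $v^-$ whose colors are $i,j,i,\dots$. This path enters the plus side only along edges of color $i$, so it avoids $u^+$. Exchange $i$ and $j$ along the path. The coloring remains proper, and $i$ is now free at both ends of the new edge.

When all edges are colored, take the color of each edge as both its child position and its parent position. ∎
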